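# A Short Proof and a Correction of a PAC-Bayes Bound for Unbounded Loss with Trainable Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes training fits a model by minimizing an upper bound on its population loss. Zhang, Ghosh, Liu and Wang (2024) state a guarantee for this procedure when the loss is unbounded and the prior is trained together with the posterior. Their proof uses two nets and two continuity assumptions. In this paper, we prove the theorem as stated in their main text with one application of Markov's inequality. The proof uses no net, no union bound and neither continuity assumption.

That statement leaves two constants unspecified, and one of ours is exponentially large. An example with two hypotheses shows that this is unavoidable: with the explicit constants in their appendix, the theorem is false. Under the stronger moment condition that their argument actually uses, a second short proof recovers the theorem with constants no larger than theirs.

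## 1 Introduction

A PAC-Bayes bound usually holds for all posteriors at once, but for only one prior and one temperature, both chosen before the data are seen. An algorithm that also trains the prior and the temperature therefore needs its own guarantee. The main theorem of Zhang et al. (2024) is meant to supply one. It says that the population loss of the trained posterior exceeds the minimized objective by at most a correction term $\eta$.

The theorem appears there in two forms. In the main text (their Theorem 4.15), $\eta$ involves constants $B$ and $C$ that may depend on the sample size and the parameter ranges. In the appendix (their Theorem A.2), these constants have explicit values. The first form is true and the second is not.

In this paper, we give a shorter argument and determine what can be proved. There are three results.

1. The main-text theorem holds under its stated hypotheses, and proving it requires no discretization (Theorem 4.3). We apply a preset-prior bound once, at a point that nearly minimizes the data-independent part of the objective.
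2. The resulting correction does not vanish as the sample grows, and it cannot be substantially reduced (Proposition 4.5). In particular, the appendix form cannot be proved as stated.
3. The appendix form holds if the moment condition is imposed on the whole sample instead of one observation (Theorem 4.7). Continuity of the moment bound can then be dropped, at the cost of a factor of two in one term.

All proofs are self-contained.

## 2 Preliminaries

Let $\mathcal S=(z_1,\dots,z_m)$ be an i.i.d. sample from $\mathcal D$. Let $\ell(h;z)$ be a jointly measurable real loss, integrable in $z$ for each hypothesis $h\in\mathcal H$. Write
$$\ell(h;\mathcal S)=\frac1m\sum_{i=1}^m\ell(h;z_i),\qquad \ell(h;\mathcal D)=\mathbb E_z\,\ell(h;z),\qquad Y(h;z)=\ell(h;\mathcal D)-\ell(h;z).$$

We are given posteriors $\mathcal Q_w$, priors $\mathcal P_\lambda$ with $\lambda\in\Lambda\subseteq\mathbb R^k$, and numbers $0<\gamma_1<\gamma_2<\infty$. Put $\Delta=\gamma_2-\gamma_1$. Let $n(\varepsilon)$ be the least number of balls of radius $\varepsilon$, centered in $\Lambda$, that cover $\Lambda$.

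We consider only posteriors whose empirical loss is finite, and denote the generalization gap by
$$G(\mathcal Q)=\mathbb E_{h\sim\mathcal Q}\,[\ell(h;\mathcal D)-\ell(h;\mathcal S)].$$
A bound whose right side is $+\infty$ is trivially true.

**Definition 2.1 (Single-sample moment bound).** A function $K:\Lambda\to[0,\infty)$ is a *single-sample moment bound* if
$$\mathbb E_{h\sim\mathcal P_\lambda}\mathbb E_z\,e^{\gamma Y(h;z)}\le e^{\gamma^2K(\lambda)}\qquad\text{for all }\gamma\in[\gamma_1,\gamma_2],\ \lambda\in\Lambda .$$
The smallest such function is denoted by $K_{\min}$.

This is the condition in Definition 4.7 of Zhang et al. Their training objective is
$$L_{PAC}(w,\gamma,\lambda,\delta)=\mathbb E_{h\sim\mathcal Q_w}\ell(h;\mathcal S)+\frac{\mathrm{KL}(\mathcal Q_w\|\mathcal P_\lambda)}{\gamma m}+\Phi_\delta(\gamma,\lambda),\tag{1}$$
where we have collected the terms that involve neither the sample nor the posterior in
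$$\Phi_\delta(\gamma,\lambda)=\frac{\log(1/\delta)}{\gamma m}+\gamma K(\lambda).$$

They make two assumptions, in which $\eta_1$ and $\eta_2$ are non-decreasing functions that vanish at zero.

**Assumption 2.2 (Continuity of the divergence).** For all $w,\lambda,\lambda'$,
$$|\mathrm{KL}(\mathcal Q_w\|\mathcal P_\lambda)-\mathrm{KL}(\mathcal Q_w\|\mathcal P_{\lambda'})|\le\eta_1(\|\lambda-\lambda'\|).$$

**Assumption 2.3 (Continuity of the moment bound).** For all $\lambda,\lambda'$,
$$|K(\lambda)-K(\lambda')|\le\eta_2(\|\lambda-\lambda'\|).$$

They state the second assumption for $K_{\min}$ and apply it to the function $K$ in the objective. Their main theorem is the following.

**Theorem 2.4 (Zhang et al., 2024, Theorem 4.15).** *Let $K$ be a single-sample moment bound, let Assumptions 2.2 and 2.3 hold, and let $\delta,\varepsilon>0$. With probability at least $1-(n(\varepsilon)+\Delta/\varepsilon)\delta$, a minimizer $(\hat w,\hat\gamma,\hat\lambda)$ of (1) satisfies*
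$$\mathbb E_{h\sim\mathcal Q_{\hat w}}\ell(h;\mathcal D)\le L_{PAC}(\hat w,\hat\gamma,\hat\lambda,\delta)+\eta,\tag{2}$$
*where*
$$\eta=B\varepsilon+C\big(\eta_1(\varepsilon)+\eta_2(\varepsilon)\big)+\frac{\log\big(n(\varepsilon)+\frac{\Delta}{2\varepsilon}\big)}{\gamma_1m}.\tag{3}$$
*The constants $B$ and $C$ depend on $\gamma_1,\gamma_2,m$ and the bounds on the prior and posterior parameters.*

Put $R_w=\sup_{\lambda}\mathrm{KL}(\mathcal Q_w\|\mathcal P_\lambda)$. The values given in their appendix are
$$B=\sup_{\lambda\in\Lambda}\left[\frac{\mathrm{KL}(\mathcal Q_{\hat w}\|\mathcal P_\lambda)+\log(1/\delta)}{m\gamma_1^2}+K(\lambda)\right],\qquad C=\frac1{\gamma_1m}+\gamma_2 .\tag{4}$$
Treating this $B$ as a constant presupposes that the parameter ranges give a bound $R_w\le R$. We read "bounds on the parameters" in the same way.

Theorem 2.4 says nothing if $\delta\ge1$ or $n(\varepsilon)=\infty$, so we exclude these cases throughout.

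## 3 Related Work

Choosing a prior or a temperature from the data is usually justified by a union bound over a grid. Langford and Caruana (2001) and Dziugaite and Roy (2017) do this for the prior variance. Van Erven (2014, Lemma 7) and Alquier (2024, Section 2.1.4) do it for the temperature, and pass from the grid to an interval by rounding. Our proof of Theorem 4.7 uses this standard device.

Van Erven (2014, Lemma 5) also observes that a parameter can be optimized at no cost when its best value is determined before the data are drawn. This is the closest precedent for our proof of Theorem 4.3. Rodríguez-Gálvez et al. (2024) optimize the temperature by partitioning the event space, and Casado et al. (2024) do so through the Cramér transform. Both work with a fixed prior.

The preset-prior bounds we use rest on the change of measure of Donsker and Varadhan (1975). The full-sample condition below is the Hoeffding assumption of Alquier et al. (2016) with a quadratic exponent, and Lemma 4.2(b) is their bound; see also Germain et al. (2016). Changing measure separately for each observation, as in Lemma 4.2(a), appears in Bu et al. (2020) for bounds in expectation and in Haddouche and Guedj (2022) for bounds in probability. We claim no novelty for either part of that lemma.

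We know of no other proof of Theorem 2.4, and of no earlier counterexample to its version with the constants (4).

## 4 Proposed method

### 4.1 Motivation

The original argument begins with a bound for a preset prior. It extends this bound to a net in $\lambda$ and a net in $\gamma$, and leaves the nets by three perturbation estimates.

The first step contains an error. Let $M_\gamma(h)=\mathbb E_z e^{\gamma Y(h;z)}$. Definition 2.1 bounds $\mathbb E_{\mathcal P_\lambda}M_\gamma$, whereas Appendix A.1 of Zhang et al. needs a bound on
$$\mathbb E_{h\sim\mathcal P_\lambda}\mathbb E_{\mathcal S}\,e^{\gamma\sum_iY(h;z_i)}=\mathbb E_{\mathcal P_\lambda}\big[M_\gamma^m\big].$$
By Jensen's inequality this is at least $(\mathbb E_{\mathcal P_\lambda}M_\gamma)^m$, which is the wrong direction. The terms $Y(h;z_i)$ share the same random $h$, so they need not be independent once $h$ is drawn from the prior.

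We therefore distinguish the condition that is stated from the condition that is used.

### 4.2 PAC-Bayes bounds for a preset prior

**Definition 4.1 (Full-sample moment bound).** A function $K:\Lambda\to[0,\infty)$ is a *full-sample moment bound* if
$$\mathbb E_{h\sim\mathcal P_\lambda}\mathbb E_{\mathcal S}\,e^{\gamma\sum_iY(h;z_i)}\le e^{m\gamma^2K(\lambda)}\qquad\text{for all }\gamma\in[\gamma_1,\gamma_2],\ \lambda\in\Lambda .$$

This implies Definition 2.1, and the two agree when $m=1$. Both hold if $M_\gamma(h)\le e^{\gamma^2K(\lambda)}$ for $\mathcal P_\lambda$-almost every $h$.

**Lemma 4.2 (Preset prior and temperature).** *Fix $\gamma$, $\lambda$ and $\delta$.*

*(a) If $K$ is a single-sample moment bound, then with probability at least $1-\delta$, every $\mathcal Q$ satisfies*
$$G(\mathcal Q)\le\Phi_\delta(\gamma,\lambda)+\frac{\mathrm{KL}(\mathcal Q\|\mathcal P_\lambda)}{\gamma}.$$

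*(b) If $K$ is a full-sample moment bound, the same holds with the last term divided by $m$.*

*Proof.* Assume the divergence is finite, and let $g=d\mathcal Q/d\mathcal P_\lambda$. Suppose that $Z=\mathbb E_{\mathcal P_\lambda}e^f$ is finite. Then $\mathcal Q$-almost surely
$$f-\log g-\log Z\le \frac{e^f}{gZ}-1,$$
and the right side has $\mathcal Q$-mean at most zero. Hence
$$\mathbb E_{\mathcal Q}f\le\mathrm{KL}(\mathcal Q\|\mathcal P_\lambda)+\log\mathbb E_{\mathcal P_\lambda}e^f.\tag{5}$$

For (a), apply (5) to each $f=\gamma Y(\cdot\,;z_i)$ and add the results:
$$\gamma m\,G(\mathcal Q)\le m\,\mathrm{KL}(\mathcal Q\|\mathcal P_\lambda)+\log W,\qquad W=\prod_{i=1}^m\mathbb E_{h\sim\mathcal P_\lambda}e^{\gamma Y(h;z_i)}.$$
For (b), apply (5) once, to $f=\gamma\sum_iY(\cdot\,;z_i)$:
$$\gamma m\,G(\mathcal Q)\le \mathrm{KL}(\mathcal Q\|\mathcal P_\lambda)+\log W,\qquad W=\mathbb E_{h\sim\mathcal P_\lambda}\prod_{i=1}^m e^{\gamma Y(h;z_i)}.$$

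In both cases $W$ does not depend on $\mathcal Q$, and $\mathbb E_{\mathcal S}W\le e^{m\gamma^2K(\lambda)}$. In (a), this uses the independence of the $m$ factors. By Markov's inequality, $\log W\le \gamma m\,\Phi_\delta(\gamma,\lambda)$ with probability at least $1-\delta$. ∎

### 4.3 Theoretical Analysis

We first treat trainable priors under the stated condition, then under the full-sample condition, and finally specialize to Gaussian families.

#### 4.3.1 PAC-Bayes bound under the stated condition

Since $\Phi_\delta$ does not involve the data, it can be minimized in advance. Training cannot improve on that minimum, so one application of Lemma 4.2 covers every choice the algorithm might make.

**Theorem 4.3 (Trainable priors, single-sample condition).** *Let $K$ be a single-sample moment bound. With probability at least $1-\delta$, all $(w,\gamma,\lambda)$ satisfy*
$$\mathbb E_{h\sim\mathcal Q_w}\ell(h;\mathcal D)\le L_{PAC}(w,\gamma,\lambda,\delta)+\frac{1+mR_w}{\gamma_1m}.\tag{6}$$
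*Consequently, if $R_{\hat w}\le R$, Theorem 2.4 holds with*
$$B=\frac{2e^{mR}}{\gamma_1m\Delta},\qquad C=0 .$$

We prove this in Appendix A.1.

**Remark 4.4 (Comparison with Theorem 2.4).** Assumptions 2.2 and 2.3 are not used. The failure probability is $\delta$ instead of $(n(\varepsilon)+\Delta/\varepsilon)\delta$, and the parameters need not minimize the objective. Unlike the value in (4), our $B$ does not depend on $\delta$ or $K$. It is, however, exponential in $mR$. The next result shows that every valid $B$ must be.

**Proposition 4.5 (Sharpness, and failure of the explicit constants).** *Let $m\ge2$, $R\ge12$ and $0<\gamma_1<\gamma_2<\infty$. There is a problem with two hypotheses, a non-negative loss, a single prior, $K=K_{\min}$ and $\sup_wR_w=R$, for which the following hold.*

*(a) With probability at least $1/2$, every minimizer of (1) satisfies*
$$\mathbb E_{h\sim\mathcal Q_{\hat w}}\ell(h;\mathcal D)-L_{PAC}(\hat w,\hat\gamma,\hat\lambda,\delta)\ge\frac{(m-1)R-m\log2-\log(1/\delta)}{\gamma_1m}.\tag{7}$$

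*(b) There are $\varepsilon,\delta$ with $(n(\varepsilon)+\Delta/\varepsilon)\delta=1/4$ such that (2) fails on this event, for every $C$, whenever*
$$B\le\frac{e^{(m-1)R/4}}{\gamma_1m\Delta}.$$

*(c) For these $\varepsilon,\delta$, the value of $B$ in (4) is at most $3R/\gamma_1^2$.*

We prove this in Appendix A.2.

**Remark 4.6 (Consequences).** For fixed $\delta$, the ratio of the corrections in (6) and (7) tends to one as $m,R\to\infty$. Thus (6) is asymptotically sharp.

By (b) and (c), Theorem 2.4 with the constants (4) is false whenever $e^{(m-1)R/4}\ge3Rm\Delta/\gamma_1$. With $R=12$ and the values $\gamma_1=0.5$, $\gamma_2=10$ used by Zhang et al., this happens for every $m\ge4$. The same example refutes their preset-prior bound (their Theorem 4.9).

#### 4.3.2 PAC-Bayes bound under the full-sample condition

A small correction term therefore requires a stronger hypothesis. Definition 4.1 suffices.

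**Theorem 4.7 (Trainable priors, full-sample condition).** *Let $K$ be a full-sample moment bound, let Assumption 2.2 hold, and let $\varepsilon>0$. With probability at least $1-\lceil\Delta/\varepsilon\rceil\delta$, all $(w,\gamma,\lambda)$ satisfy*
$$\mathbb E_{h\sim\mathcal Q_w}\ell(h;\mathcal D)\le L_{PAC}(w,\gamma,\lambda,\delta)+\varepsilon K(\lambda)+\frac{\alpha+\log n(\varepsilon)}{\gamma m}+\gamma_2\beta,\tag{8}$$
*where $(\alpha,\beta)=(2\eta_1(\varepsilon),0)$. If Assumption 2.3 also holds, the statement is true with $(\alpha,\beta)=(\eta_1(\varepsilon),\eta_2(\varepsilon))$ as well.*

We prove this in Appendix A.3.

**Remark 4.8 (Recovery of the explicit constants).** The second choice of $(\alpha,\beta)$ gives the conclusion of Theorem 2.4 with the constants (4). Indeed,
$$\lceil\Delta/\varepsilon\rceil\le n(\varepsilon)+\Delta/\varepsilon,\qquad K(\lambda)\le B,\qquad \max\{1/(\gamma m),\gamma_2\}\le C .$$
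The divergence and confidence terms in $B$ turn out to be unnecessary. We round $\gamma$ upward, and this can only decrease those terms of the bound.

#### 4.3.3 The Gaussian families

For Gaussian priors, Zhang et al. give a separate argument with density ratios to verify Assumption 2.3. Theorem 4.7 removes the need for this step.

Consider a network with $d$ weights in $k$ layers. The prior is Gaussian with mean $\mu_0$ and independent coordinates, with variance $\lambda_i\in[e^{-a},e^b]$ in layer $i$, where $a,b>0$. The posterior is $\mathcal N(\mu,\mathrm{diag}(\sigma))$, and $w=(\mu,\sigma)$.

**Corollary 4.9 (Trainable Gaussian priors).** *Suppose that $\|\mu\|_2,\|\mu_0\|_2\le\sqrt d\,M$ and $\|\sigma\|_1\le dT$, and put $L=\frac d2\big(1+e^a(T+4M^2)\big)$. Let $K$ be any full-sample moment bound, and let $\varepsilon>0$. With probability at least $1-\delta$, all $(w,\gamma,\lambda)$ satisfy*
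$$\mathbb E_{h\sim\mathcal Q_w}\ell(h;\mathcal D)\le L_{PAC}(w,\gamma,\lambda,\delta)+\varepsilon K(\lambda)+\frac{2L\varepsilon+k\log\lceil\frac{a+b}{2\varepsilon}\rceil+\log\lceil\frac\Delta\varepsilon\rceil}{\gamma m}.$$

We prove this in Appendix A.4. For fixed parameter ranges and $\varepsilon=1/(m+d)$, the correction is at most $K(\lambda)/m+O\big(k\log(m+d)/(\gamma_1m)\big)$.

## 5 Conclusion and Discussion

The main-text theorem of Zhang et al. follows from one preset-prior bound, applied at a point chosen before the data are drawn. Under its hypotheses the worst-case correction is about $R/\gamma_1$, so the theorem does not certify that the training objective is close to an upper bound on the population loss.

The intended small correction holds under the full-sample condition. A full-sample moment bound can be much larger than $K_{\min}$, and it may fail to exist. Estimating it for deep networks is a separate problem. The test accuracies reported by Zhang et al. are measurements and do not depend on these issues.

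## Appendix A: Proofs

### A.1 Proof of Theorem 4.3

Since $\Phi_\delta\ge0$, we can fix a non-random pair $(\gamma_0,\lambda_0)$ with
$$\Phi_\delta(\gamma_0,\lambda_0)\le\inf\Phi_\delta+\frac1{\gamma_1m}.$$
Apply Lemma 4.2(a) at this pair. With probability at least $1-\delta$, for all $(w,\gamma,\lambda)$,
$$G(\mathcal Q_w)\le\Phi_\delta(\gamma_0,\lambda_0)+\frac{R_w}{\gamma_1}\le\Phi_\delta(\gamma,\lambda)+\frac{1+mR_w}{\gamma_1m}.$$
The divergence in (1) is non-negative, so this proves (6).

To obtain the form (3), use $1+\log u\le u$ with $u=2\varepsilon e^{mR}/\Delta=\gamma_1mB\varepsilon$. This gives
$$\frac{1+mR}{\gamma_1m}\le B\varepsilon+\frac{\log\frac{\Delta}{2\varepsilon}}{\gamma_1m}\le\eta .$$
Finally, $\delta\le(n(\varepsilon)+\Delta/\varepsilon)\delta$. ∎

### A.2 Proof of Proposition 4.5

Let $\mathcal H=\{h_0,h_1\}$, and let the only prior $\mathcal P$ give mass $e^{-R}$ to $h_1$. Then $n(\varepsilon)=1$, and both assumptions hold with $\eta_1=\eta_2=0$.

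Let $\mathcal Q_w(h_1)=\sin^2w$ for $w\in\mathbb R$, so that every distribution on $\mathcal H$ is a posterior. Each hypothesis has prior mass at least $e^{-R}$. Hence $\mathrm{KL}(\mathcal Q_w\|\mathcal P)\le R$, with equality for the point mass at $h_1$.

Let $z\in\{0,1\}$ equal $1$ with probability $1/(2m)$. Put $c=2R/\gamma_1$ and
$$\ell(h_0;z)=c,\qquad \ell(h_1;z)=2mcz .$$
Both hypotheses, and therefore all posteriors, have population loss $c$.

For $t=\gamma/\gamma_1\ge1$ we have $\gamma c-R=(2t-1)R\le t^2R$. Thus
$$\mathbb E_{h\sim\mathcal P}\mathbb E_z\,e^{\gamma Y(h;z)}\le1+e^{\gamma c-R}\le2e^{t^2R}\le e^{t^2(R+\log2)},$$
and so $K=K_{\min}\le(R+\log2)/\gamma_1^2$. A minimizer of (1) exists by continuity and compactness.

**(a)** With probability at least $1/2$, all the $z_i$ are zero. On this event $\ell(h_1;\mathcal S)=0$. Evaluating (1) at the point mass on $h_1$ and at $\gamma=\gamma_1$ gives
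$$\min L_{PAC}\le\frac{R+\log(1/\delta)}{\gamma_1m}+\frac{R+\log2}{\gamma_1}.$$
Subtracting this from $c$ yields (7).

For $\delta=1/4$, the right side of (7) is positive. So at the preset value $\gamma=\gamma_1$, the population loss of this point mass exceeds $L_{PAC}$ with probability at least $1/2$. This contradicts the preset-prior bound mentioned in Remark 4.6, which allows probability at most $1/4$.

**(b)** Put
$$x=e^{(m-1)R/4},\qquad \varepsilon=\frac\Delta x,\qquad \delta=\frac1{4(1+x)} .$$
Then $(1+\Delta/\varepsilon)\delta=1/4$ and $\log(1/\delta)\le\log(8x)$. Since $x\ge2$, the assumed bound on $B$ gives
$$\gamma_1m\,\eta\le1+\log(1+x/2)\le1+\log x .$$
The numerator in (7) therefore exceeds $\gamma_1m\,\eta$ by at least
$$\frac{(m-1)R}{2}-(m+3)\log2-1\ \ge\ (m-1)(6-5\log2)-1\ >\ 0,$$
where we used $R\ge12$ and $m+3\le5(m-1)$. Hence (2) fails on the event in (a).

**(c)** Since $\log(8x)\le(m-1)R$, the value in (4) satisfies
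$$B\le\frac{R+\log(8x)}{m\gamma_1^2}+\frac{R+\log2}{\gamma_1^2}\le\frac{3R}{\gamma_1^2}.\qquad∎$$

### A.3 Proof of Theorem 4.7

Cover $\Lambda$ by $n=n(\varepsilon)$ balls of radius $\varepsilon$, each intersected with $\Lambda$. In each ball, fix a representative $\lambda'$ such that every $\lambda$ in the ball and every $w$ satisfy
$$\mathrm{KL}(\mathcal Q_w\|\mathcal P_{\lambda'})\le\mathrm{KL}(\mathcal Q_w\|\mathcal P_\lambda)+\alpha,\qquad K(\lambda')\le K(\lambda)+\beta .$$
Under Assumption 2.3, the center works with $(\alpha,\beta)=(\eta_1(\varepsilon),\eta_2(\varepsilon))$. Without it, fix any $\beta>0$ and take a point where $K$ is within $\beta$ of its infimum over the ball. Comparing both divergences with the one at the center gives $\alpha=2\eta_1(\varepsilon)$.

Let $N=\lceil\Delta/\varepsilon\rceil$. The grid $\{\gamma_2-j\varepsilon:0\le j<N\}$ lies in $[\gamma_1,\gamma_2]$. For each $\gamma$ in that interval, it contains a point $\gamma'\in[\gamma,\gamma+\varepsilon]$.

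Apply Lemma 4.2(b), with $\delta/n$ in place of $\delta$, to the at most $nN$ pairs $(\gamma',\lambda')$. With probability at least $1-N\delta$, for all $(w,\gamma,\lambda)$,
$$
\begin{aligned}
G(\mathcal Q_w)&\le\frac{\mathrm{KL}(\mathcal Q_w\|\mathcal P_{\lambda'})+\log(n/\delta)}{\gamma'm}+\gamma'K(\lambda')\\
&\le\frac{\mathrm{KL}(\mathcal Q_w\|\mathcal P_{\lambda})+\alpha+\log(n/\delta)}{\gamma m}+(\gamma+\varepsilon)K(\lambda)+\gamma_2\beta .
\end{aligned}
$$
This is (8).

To reach $\beta=0$ without Assumption 2.3, let $E_j$ be the event just obtained for $\beta=1/j$. With probability at least $1-N\delta$, infinitely many $E_j$ occur, and then (8) holds with $\beta=0$. ∎

### A.4 Proof of Corollary 4.9

Parametrize the priors by $v_i=\log\lambda_i\in[-a,b]$, with the maximum norm. Let $d_i$ be the size of layer $i$, and let the subscript $i$ on a weight vector denote its block for that layer. Up to terms that do not depend on $v$, the divergence equals
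$$\frac12\sum_{i=1}^k\Big[d_iv_i+e^{-v_i}\big(\|\sigma_i\|_1+\|(\mu-\mu_0)_i\|_2^2\big)\Big].$$
Its gradient in $v$ has $\ell_1$-norm at most $\frac12\big(d+e^a(dT+4dM^2)\big)=L$. So Assumption 2.2 holds with $\eta_1(x)=Lx$. Moreover, $n(\varepsilon)\le\lceil(a+b)/(2\varepsilon)\rceil^k$.

Now apply Theorem 4.7 with $(\alpha,\beta)=(2L\varepsilon,0)$, and with $\delta/\lceil\Delta/\varepsilon\rceil$ in place of $\delta$. ∎
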